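# Lower Bounds on the Total Communication of Multi-Round Sketching for Maximal Matchings and Maximal Independent Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed graph sketching, each vertex of an $n$-vertex graph knows only its own neighborhood. In each of $r$ rounds, the vertices simultaneously post messages on a shared blackboard, and a referee then reads the blackboard and outputs a solution.

For maximal matching and maximal independent set (MIS), Assadi, Kol, and Oshman proved that one round requires messages of $n^{1/2-o(1)}$ bits. Assadi, Kol, and Zhang proved that in $r$ rounds some vertex must send $\Omega(n^{1/20^{r+1}})$ bits. They left open whether such a bound holds when only the *average* message is short.

We prove that, for every fixed $r$, both problems require $\Omega(n^{1+1/(2^r-1)})$ bits *in total*, even for public-coin protocols with success probability $2^{-\sqrt n}$. The same holds for any constant-factor approximation of maximum matching. For growing $r$ the bound loses a factor $(2r)^{O(r^2)}$. Hence protocols with $n\cdot\mathrm{polylog}(n)$ total communication need $\Omega(\log\log n)$ rounds, which is optimal for MIS.

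## 1 Introduction

We study a model with one player for each vertex of an undirected graph. A player knows its neighbors and shares random coins with everyone else. In each round all players post a message, or *sketch*, which everyone can read from the next round on. A referee with no input produces the answer.

Every edge is known to two players, and protocols can exploit this. For example, one round of polylogarithmic sketches suffices to find a spanning forest [2]. Protocols can also exploit an uneven load. To begin computing an MIS, a random set of $\sqrt n$ vertices can post the subgraph it induces. These vertices send long messages, but the total is only $O(n)$ bits. Iterating this idea finds an MIS in $O(\log\log n)$ rounds with $n\cdot\mathrm{polylog}(n)$ bits in total ([1, 10]; see [6] for the adaptation to this model).

Assadi, Kol, and Oshman [5] showed that one-round sketches for maximal matching and MIS need $n^{1/2-o(1)}$ bits. They remarked that this extends to the average sketch. Assadi, Kol, and Zhang [6] obtained $\Omega(n^{1/20^{r+1}})$ bits for $r$ rounds, but only for the *longest* message. Their theorem therefore does not apply to the algorithm above, and they raised the question of extending it to average communication. We give such an extension, with a much larger exponent.

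### 1.1 Our Contributions

**Result 1.** *For every fixed $r\ge1$, any $r$-round public-coin protocol that computes a maximal matching or a maximal independent set with probability at least $2^{-\sqrt n}$ must communicate*
$$\Omega\big(n^{1+1/(2^r-1)}\big)$$
*bits in total. The same is true of any constant-factor approximation of maximum matching.*

Theorems 1 and 2 give the dependence on $r$ and on the approximation ratio. They have three consequences.

- **Rounds under a total budget.** With $n\cdot\mathrm{polylog}(n)$ bits in total, both problems need $\log\log n-O(\log\log\log n)$ rounds. Together with [1, 10], this shows that the round complexity of MIS under this budget is $\Theta(\log\log n)$.
- **Message length.** For fixed $r$, even the average message has $\Omega(n^{1/(2^r-1)})$ bits. For three rounds the exponent is $1/7$, where [6] gives $1/160000$ for the longest message.
- **One round.** The case $r=1$ gives the optimal total $\Omega(n^2)$, and so contains the main theorem of [5].

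We do not claim that the exponent is optimal for $r\ge 2$.

### 1.2 Our Techniques

Our instances follow the outline of [3, 5, 6]. Many independent $(r-1)$-round instances, which we call *petals*, are attached to a common *kernel*. A petal vertex sees its true neighborhood among many decoy neighborhoods that lie in the kernel. Sampling these decoys independently for each vertex is an idea of Alon, Nisan, Raz, and Weinstein [3].

Kernel vertices also see the decoys and can help the referee cancel them. In [5, 6] the kernel is so small that it cannot say much. This fails under a total budget, since a small kernel may spend all of it. We instead use a large kernel and, *in the analysis only*, expose all decoys outside a small random *sub-kernel*. The protocol does not know the sub-kernel, so the sub-kernel receives only its proportional share of the budget.

Suppose petals have $N$ vertices, each petal vertex has $h$ decoys, and the average message has $b$ bits. If $k$ decoys per vertex stay hidden, a petal's first-round messages leak about $bN/k$ bits on its instance. The sub-kernel adds about $bNk/h$ bits per petal. We take $k\approx\sqrt h$.

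The resulting leak is far more than one bit, so the usual round elimination in statistical distance does not apply. We absorb it by proving inductively that the success probability is *exponentially* small. Each elimination step then becomes a direct product argument. For this we use the standard methods of conditioning on success [12, 14] and rejection sampling [11]. Conditioning on success could itself help a vertex recognize its true neighborhood. To prevent this, each petal sees only a random half of the kernel. A swapping argument (Proposition 2.2) then lets us trade the petal's labels for those of an unseen part of the kernel.

The one-round base case uses a different construction. We put a random graph inside the kernel, so that a hidden edge can be swapped with one of quadratically many kernel edges.

### 1.3 Related Work

Assadi, Konrad, Naidu, and Sundaresan [7] obtain the exponent $1+1/(2^r-1)$ for MIS when the *edges* are partitioned among $r+1$ players, and hence for $r$-pass streaming. An $\Omega(\log\log n)$-pass bound for approximate matching in dynamic streams appears in [4]. These results constrain linear sketches. They do not directly apply here, because a vertex may compute an arbitrary function of all its edges.

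When only one side of a bipartite graph communicates, no edge is shared, and round lower bounds for matching were proved in [3, 8]. On the algorithmic side, two rounds and $\tilde O(n^{3/2})$ bits in total suffice for both of our problems [10, 13], whereas our two-round bound is $\Omega(n^{4/3})$.

## 2 Notation and Preliminaries

Logarithms are binary, $\log^+x=\max\{0,\log x\}$, and $[t]=\{1,\dots,t\}$. From here on, $O(\cdot)$ hides only absolute constants.

### 2.1 Communication Model

In each round, every vertex posts a binary string, possibly empty. The string depends on the vertex's identifier, its neighborhood, all earlier rounds, and the public coins. The *communication* is the sum of the lengths of all strings. The referee may err in any way, including by outputting non-edges. An *$\alpha$-approximate matching* is a matching of the graph whose size is at least $1/\alpha$ times the maximum.

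The *weight* of a string $M$ is $\|M\|=2|M|+1$. Since $\sum_M2^{-\|M\|}=1$, the entropy of a list of a known number of messages is at most its expected total weight. The weight of an execution is the total weight of its messages.

### 2.2 Basic Information Theory Facts

We write $\mathbb H$, $\mathbb I$, $\mathbb D$ and $d_{\rm TV}$ for entropy, mutual information, relative entropy and total variation distance. Conditional divergences $\mathbb D(P_{A|B}\|Q_{A|B})$ are averaged over $B\sim P$. We call $P$ a *$\theta$-tilt* of $Q$ if $P\le2^\theta Q$ pointwise.

**Fact 2.1.**

1. If $P$ is a $\theta$-tilt of $Q$, then $\sum_i\mathbb D(P_{A_i|B,A_{<i}}\|Q_{A_i|B,A_{<i}})\le\theta$ for all random variables $B,A_1,A_2,\dots$.
2. If $Q$ is a product distribution, then $\sum_i\mathbb D(P_i\|Q_i)\le\mathbb D(P\|Q)$. In particular, $\sum_i\mathbb I(A_i;M)\le\mathbb H(M)$ for independent $A_i$.
3. $d_{\rm TV}(P,Q)\le\sqrt{\mathbb D(P\|Q)}$.
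4. $\mathbb E_P\log^+(P/Q)\le\mathbb D(P\|Q)+1$.

The first three items are standard [9]. The last follows from $x\log(1/x)\le1$ on $[0,1]$.

**Proposition 2.2 (Swapping).** *Let $P$ be a $\theta$-tilt of $Q$. Suppose that under $Q$ the $2s$ variables $A_1,\dots,A_s,A'_1,\dots,A'_s$ are exchangeable given $Z$. Then for some $i,k\in[s]$,*
$$d_{\rm TV}(P_{Z,A_i},P_{Z,A'_k})\le2\sqrt{\theta/s}.$$

*Proof.* Choose $i,k$ independently and uniformly, and let $Z'=(Z,A_{<i},A'_{<k})$. Under $Q$, the variables $A_i$ and $A'_k$ have the same law given $Z'$. By Fact 2.1(1), each of $P_{A_i|Z'}$ and $P_{A'_k|Z'}$ has divergence at most $\theta/s$ from this law, on average over $i,k$. Apply Fact 2.1(3), Jensen's inequality and the triangle inequality, and then discard $A_{<i}$ and $A'_{<k}$. ∎

## 3 A Lower Bound for Maximal Matching

A maximal matching is $2$-approximate, so the next theorem implies the matching part of Result 1.

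**Theorem 1.** *There is an absolute constant $\kappa$ with the following property. Let $r\ge1$, $\alpha\ge2$ and $n$ be integers such that*
$$t:=n^{1/(2^r-1)}/(\alpha r)^{\kappa r^2}\ge1.$$
*There is a distribution on $n$-vertex graphs on which every $r$-round public-coin protocol has probability less than $2^{-\sqrt n}$ of both communicating at most $tn$ bits and outputting an $\alpha$-approximate matching.*

### 3.1 A Hard Distribution

An *instance* is a graph together with a set $\Gamma$ of disjoint vertex pairs, called *core pairs*. The protocol is not told $\Gamma$. In each distribution below, the vertex set and $|\Gamma|$ are fixed. So is a partition of the vertices into independent sets, called *parts*.

**Parameters:** integers $q,\beta\ge2$, and $h_j=\beta^{2^{j-1}}$ for $j\ge1$.

**Distribution $\mu_0$.** There are two vertices, one in the *left* part and one in the *right* part. They form a core pair and are adjacent with probability $1/2$.

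**Distribution $\nu_j$, for $j\ge1$.** Let $\mu_{j-1}$ have vertex set $V$ and $c$ parts, and let $a(p)\in[c]$ be the part of $p\in V$. Put $h=h_j$.

1. The vertex set is $V\times[2qh]$, and $(p,x)$ belongs to part $a(p)$.
2. Draw independent uniform permutations $\sigma_1,\dots,\sigma_c$ of $[2qh]$. *Block* $g$ is the copy of $V$ given by $p\mapsto(p,\sigma_{a(p)}(g))$. Its *address* is $(\sigma_1(g),\dots,\sigma_c(g))$.
3. The first $2h$ blocks form the *kernel*. The other $B=2(q-1)h$ blocks are the *petals*, numbered $1,\dots,B$.
4. Place an independent instance $I_i\sim\mu_{j-1}$ on each petal $i$. The core pairs are those of all the $I_i$.
5. Add the edges that meet the kernel, as follows.
   - If $j=1$, every left–right pair with at least one kernel endpoint is an edge independently with probability $1/2$.
   - If $j\ge2$, each petal $i$ independently draws a uniform set $K_i$ of $h$ kernel blocks. For every $p\in V$ and $g\in K_i$, draw an independent *decoy* $Y_{i,p,g}\subseteq V$, distributed as the neighborhood of $p$ in $\mu_{j-1}$. Join the copy of $p$ in petal $i$ to the copy of $Y_{i,p,g}$ in block $g$.

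**Distribution $\mu_j$, for $j\ge1$.** Take $q$ independent vertex-disjoint copies of $\nu_j$, each with its own parts. Join every two kernel vertices that belong to different copies.

The last step is needed only for MIS. It adapts the two-copy construction of [5]. The distribution $\mu_j$ has $2q^j$ parts, and its number of vertices is
$$n_j=2(2q^2)^j\beta^{2^j-1}.\tag{1}$$
Call a vertex *auxiliary* if it lies in no core pair.

**Claim 3.1.** *In $\mu_j$, at most $jn_j/q$ vertices are auxiliary. Every edge is a core pair or has an auxiliary endpoint. The number of core pairs that are edges is distributed as $\mathrm{Bin}(|\Gamma|,1/2)$.*

*Proof.* Use induction on $j$. The new kernels contain a $1/q$ fraction of the vertices, every new edge meets a kernel, and the petals carry independent instances. ∎

#### A Guessing Game

We analyze a game in which the referee outputs a set $F$ of vertex pairs. Its *score* is the fraction of core pairs $e$ for which $e\in F$ holds exactly when $e$ is an edge.

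A distribution on $n$-vertex instances is **$(j,b,\gamma,\theta)$-hard** if every $j$-round protocol satisfies
$$\Pr\big[\text{weight}\le bn\ \text{ and }\ \text{score}\ge\tfrac12+\gamma\big]\le2^{-\theta}.$$
By averaging over the coins, it suffices to check deterministic protocols.

For $\nu_j$, but not for $\mu_j$, we use a stronger model in which every vertex is also told whether it is in the kernel. Message functions are extended arbitrarily to inputs that cannot occur.

**Claim 3.2.** *If $\nu_j$ is $(j,qb+2,\gamma,\theta)$-hard, then $\mu_j$ is $(j,b,\gamma,\theta-\log q)$-hard.*

*Proof.* Take a protocol for $\mu_j$, single out one copy of $\nu_j$, and fix all other copies. A vertex of the chosen copy knows whether it is in the kernel, so it knows its full neighborhood. Let it append this bit to its first message, which adds $2$ to the weight. After round one, everyone knows the inputs of all vertices in the other copies and can simulate them.

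Hence, with probability at most $2^{-\theta}$, the original execution has weight at most $bn_j$ and scores at least $1/2+\gamma$ on the chosen copy. The score is an average over the copies, so a union bound finishes the proof. ∎

Below, $0<\delta\le1/2$, and $C\ge1$ is a sufficiently large absolute constant.

### 3.2 The Lower Bound for One Round

**Lemma 3.3.** *Let $h=h_1$. If $b\ge1$, $q\le1/\delta$ and $h\ge b/\delta^3$, then $\nu_1$ is $(1,b,C\delta,\delta^2h)$-hard.*

*Proof.* Put $n=4qh$, $\theta=\delta^2h$ and $\lambda=b/\delta$. Generate the graph from the addresses and an independent array $X$ of uniform bits, one for each left–right pair of vertices. The bits between distinct petals are unused. Let $Q$ be this distribution, and let $x_i$ be the bit of petal $i$.

Suppose a deterministic protocol violates the lemma. Let $P$ be $Q$ conditioned on weight at most $bn$ and score at least $1/2+C\delta$. Then $P$ is a $\theta$-tilt of $Q$. By symmetry, each petal is guessed correctly with $P$-probability at least $1/2+C\delta$.

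Let $W_i$ consist of all addresses, all messages, and $x_{<i}$. By Fact 2.1(1), some $i\le B/2$ satisfies
$$\mathbb D(P_{x_i|W_i}\|Q_{x_i|W_i})\le2\theta/B\le\delta^2.$$
Fix this $i$. Define $\tilde P$ by drawing $W_i$ from $P$ and everything else from $Q$ given $W_i$. Then
$$\tilde P(\text{petal }i\text{ is guessed correctly})\ge\tfrac12+(C-1)\delta.\tag{2}$$

The distribution $\tilde P$ is a $\theta$-tilt of $Q$ whose density depends only on $W_i$. Under it, the weight is always at most $bn$. It is invariant under two kinds of renumbering, neither of which changes $X$ or the graph:

- **(S1)** renumbering the petals $i,\dots,B$, of which there are at least $B/2\ge h$;
- **(S2)** renumbering the left kernel vertices and, separately, the right kernel vertices.

**Probes.** A *probe* consists of:

- a set $U$ of $h+1$ left and $h+1$ right vertices;
- a left–right pair $e\subseteq U$;
- a set $S$ of vertices outside $U$;
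- bits $\hat X$ on all left–right pairs that meet $U$.

For each $w\in U$ we compute two messages. The first is what $w$ sends as a kernel vertex whose neighborhood is given by $\hat X$. The second is what $w$ sends as a petal vertex adjacent to its $\hat X$-neighbors in $U$ and to the vertices of $S$ on the opposite side. The second message is replaced by $\bot$ if its weight exceeds $\lambda$.

Let $\mathcal A$ be the set of assignments to the $(h+1)^2$ pairs inside $U$ that, substituted into $\hat X$, leave all these messages unchanged. The *bias* of the probe is $|\Pr_{y\in\mathcal A}[y_e=1]-1/2|$, where $y$ is uniform.

Let $T$ be the vertex set of kernel blocks $1,\dots,h$. A string $\xi\in\{0,1\}^{2h}$ specifies a subset $S(\xi)$ of the vertices of blocks $h+1,\dots,2h$. Let $\xi_k$ specify those adjacent to petal $k$. Starting from a sample of $\tilde P$, we form three random probes, always with $U=T\cup e$.

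1. The pair $e$ is petal $i$, and $S=S(\xi_i)$. We set $\hat X=X$ on $e$ and on pairs meeting $T$, and use fresh uniform bits elsewhere.
2. The pair $e$ is petal $i$, and $S=S(\xi)$ for a fresh uniform $\xi$. We set $\hat X=X$.
3. As in probe 2, except that $e$ is the first of the blocks $h+1,\dots,2h$ that is disjoint from $S(\xi)$. If there is none, we set the bias to zero.

**Step 1: probe 1 has large bias.** Condition on the addresses, the fresh bits, the bits of $X$ on pairs not inside $U$, and the probe's messages. Under $Q$, the bits inside $U$ are then uniform on $\mathcal A$.

Suppose neither endpoint of $e$ has second message $\bot$. Then the conditioning determines all actual messages, and hence $W_i$. So the conditional law under $\tilde P$ is also uniform on $\mathcal A$, and the referee's guess is fixed.

By (S1), the expected weight of the messages of petal $i$ is at most $2bn/B\le8b$. Thus an endpoint of $e$ has a $\bot$ with probability at most $8\delta$. By (2), probe 1 has expected bias at least $(C-9)\delta$.

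**Step 2: the three probes are close.** Condition on the addresses, all $x_k$, and the bits on pairs meeting $T$. Under $Q$, the strings $\xi_i,\dots,\xi_B$ are then independent and uniform. By Fact 2.1 and (S1), replacing $\xi_i$ by a fresh string changes its joint $\tilde P$-law with the conditioning by at most $\sqrt{\theta/h}=\delta$. The unused bits of $X$ remain independent and uniform under $\tilde P$. So probes 1 and 2 are both within distance $\delta$ of the variant of probe 1 in which $S$ is fresh.

Next compare probes 2 and 3. By Chebyshev's inequality, except with probability $12/h=O(\delta)$, the set $S(\xi)$ misses $s\ge h/8$ of the blocks $h+1,\dots,2h$. Fix such a $\xi$ and apply Proposition 2.2 as follows.

- $Z$ consists of the addresses of all other kernel blocks and the bits on pairs meeting $T$.
- The $A_k$ describe $s$ of the petals $i,\dots,B$, and the $A'_k$ describe the $s$ missed blocks. A block is described by its address and the bits of $X$ on pairs meeting it.

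These descriptions are exchangeable given $Z$ under $Q$. By (S1) and (S2), the particular indices supplied by the proposition do not matter. The two probes are the same function of $Z$ and of the description of $e$. Their distance for this $\xi$ is therefore at most $2\sqrt{8\theta/h}\le6\delta$.

Altogether, probes 1 and 3 are within distance $O(\delta)$.

**Step 3: probe 3 has small bias.** Fix a $\xi$ for which probe 3 is defined. Let $M$ be the probe's messages. Let $Z'$ consist of the addresses and the bits on pairs not inside $U$. Put
$$\Delta=(h+1)^2-\log|\mathcal A|=\log\frac1{Q(M\mid Z')}.$$
All of $U$ now lies in the kernel, so the first messages are actual messages and have total weight at most $bn$. Each second message takes at most $2^{\lambda+1}$ values. Hence
$$\mathbb E_{\tilde P}\Delta=\mathbb D(\tilde P_{M|Z'}\|Q_{M|Z'})+\mathbb H_{\tilde P}(M\mid Z')\le\theta+bn+2(h+1)(\lambda+1)\le13\delta^2h^2.$$

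By Fact 2.1(2) and (3), the squared biases of all pairs inside $U$ sum to at most $\Delta$. By (S2), the pair $e$ is uniform among them given $(U,S,X)$. So the expected bias is at most $\sqrt{13}\,\delta$. For large $C$, this contradicts Steps 1 and 2. ∎

### 3.3 Eliminating a Round

**Lemma 3.4.** *Let $j\ge2$, and let $\mu=\mu_{j-1}$ have $N$ vertices and $c$ parts. Let $b\ge1$, $\lambda=2bN/\delta$, and $h=h_j\ge\max\{100\lambda,\delta^{-2}\}$. Suppose $\mu$ is $(j-1,b',\gamma,\theta')$-hard, where*
$$b'\ge\frac{Cb}{\delta^2},\qquad\theta'\ge\frac{C(c+j)}{\delta}\Big(\frac{\lambda}{\sqrt h}+1\Big).$$
*Then $\nu_j$ is $(j,b,\gamma+C(c+j)\delta,\delta^2h)$-hard.*

The proof occupies this subsection. Put $\theta=\delta^2h$ and suppose a deterministic protocol $\pi$ violates the conclusion.

Choose a *sub-kernel* $T\subseteq[2h]$ by including each index independently with probability $2/\sqrt h$. Let $Q$ be the joint law of $T$ and of all choices made in $\nu_j$. Let $P$ be $Q$ conditioned on the event in the definition of hardness. Then $P$ is a $\theta$-tilt of $Q$, and $T$ remains independent of the other choices.

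The law $P$ is invariant under renumbering the petals. It is also invariant under renumbering the kernel blocks, with the $K_i$ and the decoys renumbered accordingly. Under $P$, the total weight is at most $b\cdot2qhN\le2bNB$. By symmetry and Markov's inequality,
$$P\big(\text{score on petal 1}\ge\tfrac12+\gamma\big)\ge C(c+j)\delta,\qquad P(\text{weight of petal 1}>\lambda)\le\delta.\tag{3}$$
Here the weight of petal 1 counts its messages in all rounds.

Call a decoy $Y_{i,p,g}$ *hidden* if $g\in T$, and *exposed* otherwise. Let $Y_i$ denote all decoys of petal $i$. Define the following variables.

- $W_0$ consists of all addresses, all $K_i$, the set $T$, the exposed decoys, and the first-round messages of all petals.
- $W_1$ consists of $W_0$ and the first-round messages of the blocks in $T$.
- For $2\le s\le j$, $W_s$ consists of $W_1$, all decoys, and all messages of rounds up to $s$.
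- For $2\le s\le j$, $\hat W_s$ consists of $W_{s-1}$, $Y_1$, and the round-$s$ messages of petal 1.

The variable $W_1$ determines the entire first round, since $W_0$ contains the inputs of the kernel blocks outside $T$.

For $p\in V$, let $H_p$ be its neighborhood in $I_1$, and let $M_p$ be the first-round message of its copy in petal 1. Fix the addresses, $K_1$, $T$ and the exposed decoys. Let $\varphi_p(m\mid H_p)$ be the $Q$-probability, over the hidden decoys of this vertex, that it sends $m$. Let $\varphi_p(m)$ be the average of this probability over $H_p$ drawn according to $\mu$.

**Protocol $\pi'$ for $\mu$, with $j-1$ rounds.** The input plays the role of $I_1$.

1. Publicly sample $W_1$ from $P$. This specifies every $M_p$.
2. For each $p$, publicly sample an infinite list of independent candidates for its tuple of hidden decoys, each with the law prescribed by $\nu_j$. Vertex $p$ adopts the first candidate that, together with $H_p$, produces the message $M_p$. Let $J_p$ be the index of that candidate.
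3. For $s=2,\dots,j$, each vertex posts its round-$s$ message of $\pi$. For $s=2$, it prefixes a self-delimiting encoding of $J_p$ of length $2\lfloor\log J_p\rfloor+1$. Everyone now knows $\hat W_s$ and publicly samples $W_s$ from $P$ given $\hat W_s$.
4. The referee outputs the guesses of $\pi$ on petal 1.

If a step is undefined, the protocol continues arbitrarily.

Given $W_1$ and $I_1$, the $J_p$ are independent geometric variables with parameters $\varphi_p(M_p\mid H_p)$. They are also independent of the adopted candidates. Extend $P$ by variables $J_p$ with the same conditional law.

An *outcome* is a value of $(I_1,W_j,(J_p)_p)$. Let $\psi_p$ be the probability that $p$, given $W_1$ and $H_p$, adopts the decoys specified by the outcome. Consider an outcome in the support of $P$. Omitting the common factor for the $J_p$, its probabilities under $P$ and under $\pi'$ are, respectively,
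$$P(W_1)\,P(I_1,Y_1\mid W_1)\prod_{s=2}^jP(W_s\mid\hat W_s,I_1)\quad\text{and}\quad P(W_1)\,\mu(I_1)\prod_p\psi_p\prod_{s=2}^jP(W_s\mid\hat W_s).$$
Their ratio is $L_0L_1\cdots L_j$, where
$$L_0=\frac{Q(I_1,Y_1\mid W_0)}{\mu(I_1)\prod_p\psi_p},\qquad L_1=\frac{P(I_1,Y_1\mid W_1)}{Q(I_1,Y_1\mid W_0)},\qquad L_s=\frac{P(I_1\mid W_s)}{P(I_1\mid\hat W_s)}\quad(s\ge2).$$
We now bound these factors and the weight of $\pi'$.

**Claim 3.5.** *With $P$-probability at least $1-j\delta$, every $1\le s\le j$ satisfies $\log L_s\le2(\lambda/\sqrt h+1)/\delta$.*

*Proof.* Let $D=(I_i,Y_i)_{i\in[B]}$. Since $T$ is independent of the execution, the first-round messages of its blocks have expected weight at most $(2/\sqrt h)\cdot2bNB$. Thus
$$\mathbb E_P\log\frac{P(D\mid W_1)}{Q(D\mid W_0)}=\mathbb D(P_{D|W_0}\|Q_{D|W_0})+\mathbb I_P(D;W_1\mid W_0)\le\theta+\frac{2\lambda B}{\sqrt h}.$$
The law $Q_{D|W_0}$ is a product over the petals, because $W_0$ constrains each petal separately. Fact 2.1(2) and symmetry give $\mathbb E_P\log L_1\le1+2\lambda/\sqrt h$.

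Let $s\ge2$. The variable $W_s$ fixes the input of every kernel vertex. Its only constraint on $I_i$ is that petal $i$ sends its recorded messages, given its decoys and the earlier rounds. So the $I_i$ are independent under $Q$ given $W_s$, and $Q_{I_1|W_s}$ depends only on $\hat W_s$. Consequently,
$$\mathbb E_P\log L_s=\mathbb I_P(I_1;W_s\mid\hat W_s)\le\mathbb D(P_{I_1|W_s}\|Q_{I_1|W_s})\le\theta/B\le1.$$
Apply Fact 2.1(4) and Markov's inequality to each $\log^+L_s$. ∎

For the next two claims we use a simpler distribution $P'$. It draws the addresses from $P$, and independently draws $(T,K_1,I_1,Y_1)$ from $Q$.

Under $Q$, the triples $(K_i,I_i,Y_i)$ are independent of each other and of the addresses. By Fact 2.1 and symmetry, $P'$ is within distance $\sqrt{\theta/B}\le\delta$ of the corresponding marginal of $P$. In particular,
$$P'\Big(\sum_p\|M_p\|>\lambda\Big)\le2\delta.\tag{4}$$

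**Claim 3.6.** *With $P$-probability $1-O(c\delta)$, we have $\log L_0=O\big(c(\lambda/\sqrt h+1)/\delta\big)$.*

*Proof.* Let $z$ be the $Q$-probability of the tuple $(M_p)_p$, given the addresses, $K_1$, $T$ and the exposed decoys of petal 1. Bayes' rule gives
$$L_0=\frac{\prod_p\varphi_p(M_p\mid H_p)}{z}=\frac{\prod_p\varphi_p(M_p)}{z}\cdot\prod_{a\in[c]}G_a,\qquad G_a:=\prod_{p:\,a(p)=a}\frac{\varphi_p(M_p\mid H_p)}{\varphi_p(M_p)}.$$
This depends only on variables sampled by $P'$, so we may work under $P'$. There the first factor has expectation at most $1$, so it exceeds $1/\delta$ with probability at most $\delta$.

It remains to show, for each part $a$, that
$$\log G_a\le(200\lambda/\sqrt h+1)/\delta\quad\text{with probability }1-O(\delta).\tag{5}$$
For the rest of this proof, $p$ ranges over part $a$.

**Step 1: symmetrizing the addresses.** The *port* of a block is its address with coordinate $a$ deleted. Let $x$ be coordinate $a$ of the address of petal 1. List $h+1$ ports in the following order:

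- the *true* port, which is that of petal 1;
- the $k=|K_1\cap T|$ *hidden* ports, of the blocks in $K_1\cap T$;
- the $h-k$ *exposed* ports, of the blocks in $K_1\setminus T$.

Vertex $p$ has one *pattern* at each port: $H_p$ at the true port, and a decoy at every other port. No pattern meets part $a$. So $M_p$ depends only on $x$ and on the *unordered* set of the (port, pattern) pairs of $p$.

The kernel addresses are exchangeable. Hence $x$ and the list are independent of $k$ and of the patterns, and they are distributed as if the listed kernel blocks were $1,\dots,h$.

Apply Proposition 2.2 with $Z$ consisting of $\sigma_a$ and the addresses of blocks $1,\dots,h$. For the two sequences, take the ports of $h$ petals and the ports of blocks $h+1,\dots,2h$. By symmetry among the petals, we may replace the true port by the port of a further kernel block, at a cost of $2\delta$ in total variation. After this replacement, the whole list is exchangeable given $x$.

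We work in this modified experiment, with $M_p$, $\varphi_p$ and $G_a$ defined by the same formulas. By (4), $\sum_p\|M_p\|>\lambda$ now has probability at most $4\delta$.

Let $\omega$ consist of $x$, $k$ and the unordered set of ports. Given $\omega$, the order of the ports is uniform. Moreover, for each single $p$, the patterns at the $h+1$ ports are i.i.d. and independent of that order.

**Step 2: bounding the expected weight.** Put $w_p=\min\{\|M_p\|,\lambda\}$ and $\bar w(\omega)=\sum_p\mathbb E[w_p\mid\omega]$. We show that usually $\bar w<100\lambda$.

Fix $\omega$. Let $g_p$ be the expectation of $w_p$ given $I_1$ and the order of the ports. This is its expectation given only the true port and the pattern there.

For a function of independent variables, the variances of its conditional expectations given the single variables sum to at most its variance. The true port is uniform, $1\le w_p\le\lambda$, and $h\ge100\lambda$. Therefore
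$$\mathbb E(g_p-\mathbb Ew_p)^2\le\frac{\operatorname{Var}w_p}{h+1}\le\frac{\lambda\,\mathbb Ew_p}{h}\le\frac{(\mathbb Ew_p)^2}{100}.$$
Given $I_1$ and the order, the $w_p$ are independent, so $\mathbb E(\sum_pw_p-\sum_pg_p)^2\le\lambda\bar w$. Combining these two bounds,
$$\mathbb E\Big|\sum_pw_p-\bar w\Big|\le\sqrt{\lambda\bar w}+\bar w/10.$$
If $\bar w\ge100\lambda$, the right side is at most $\bar w/5$. In that case $\sum_pw_p>\lambda$ with conditional probability at least $1/2$. It follows that $\Pr[\bar w(\omega)\ge100\lambda]\le8\delta$.

Also $k\sim\mathrm{Bin}(h,2/\sqrt h)$, so Chebyshev's inequality gives $\Pr[k<\sqrt h]\le2/\sqrt h\le2\delta$.

**Step 3: bounding the leak.** Fix $\omega$ with $\bar w<100\lambda$ and $k\ge\sqrt h$. Let $\bar M_p$ equal $M_p$ if $\|M_p\|\le\lambda$, and $\bot$ otherwise. Then $\mathbb H(\bar M_p)\le\mathbb Ew_p+1\le2\mathbb Ew_p$. Define $\bar G_a$ like $G_a$, using these truncated messages.

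Let $E$ consist of the ordered list of ports and the exposed patterns. Given only the exposed ports and their patterns, the true port is uniform among the other $k+1$. The patterns of $p$ at those ports are i.i.d. and independent of their order. By Fact 2.1(2),
$$\mathbb E\log\bar G_a=\sum_p\mathbb I(H_p;\bar M_p\mid E)\le\sum_p\frac{\mathbb H(\bar M_p)}{k+1}\le\frac{200\lambda}{\sqrt h}.$$

Given $E$ and $I_1$, the $\bar M_p$ are independent. So $\bar G_a$ is the ratio of their conditional law to another probability distribution. Fact 2.1(4) gives $\mathbb E\log^+\bar G_a\le200\lambda/\sqrt h+1$.

Finally, $G_a=\bar G_a$ whenever $\sum_p\|M_p\|\le\lambda$. Markov's inequality now proves (5). ∎

**Claim 3.7.** *With $P$-probability $1-O(\delta)$, the outcome is one in which $\pi'$ has weight at most $b'N$.*

*Proof.* Under $P'$, the message $M_p$ has conditional law $\varphi_p(\cdot\mid H_p)$. Hence $u_p=2^{-\|M_p\|}/\varphi_p(M_p\mid H_p)$ has expectation at most $1$. By $\log u_p\le u_p$ and (4), with probability $1-O(\delta)$,
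$$\sum_p\log\frac1{\varphi_p(M_p\mid H_p)}\le\sum_p\|M_p\|+\sum_pu_p\le\lambda+N/\delta\le2\lambda.$$
The same then holds under $P$.

The conditional expectation of $\log J_p$ is at most $\log(1/\varphi_p(M_p\mid H_p))$. So $\sum_p\log J_p\le2\lambda/\delta$ with probability $1-O(\delta)$. Encoding $J_p$ adds at most $4\log J_p+2$ to the weight. By (3), with probability $1-O(\delta)$ the weight of $\pi'$ is at most $\lambda+8\lambda/\delta+2N=O(bN/\delta^2)$. ∎

*Proof of Lemma 3.4.* Claims 3.5–3.7 fail with total $P$-probability $O((c+j)\delta)$. By (3), for large $C$, there is a set of outcomes of $P$-probability at least $\delta$ on which all of the following hold:

- the score of $\pi'$ is at least $1/2+\gamma$;
- the weight of $\pi'$ is at most $b'N$;
- $\log(L_0\cdots L_j)\le O\big((c+j)(\lambda/\sqrt h+1)/\delta\big)$.

When $\pi'$ is run on $\mu$, these outcomes have probability at least
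$$\delta\cdot2^{-O((c+j)(\lambda/\sqrt h+1)/\delta)}>2^{-\theta'}.$$
This contradicts the hardness of $\mu$. ∎

### 3.4 Completing the Proof

**Lemma 3.8.** *There is an absolute constant $\kappa_0\ge6$ with the following property. Let $r\ge1$, $q\ge2$ and $t=n^{1/(2^r-1)}/q^{\kappa_0r^2}\ge1$. Then $\beta$ can be chosen so that $n/3\le n_r\le n$ and, on $\mu_r$ padded with isolated vertices to size $n$, every $r$-round protocol satisfies*
$$\Pr\big[\text{communication}\le tn\ \text{ and }\ \text{score}\ge\tfrac12+\tfrac rq\big]\le2^{-2\sqrt n}.$$

*Proof.* Set $\delta=1/(3Cq^{r+1})$, and let $\beta$ be the largest integer with $n_r\le n$. Put $b_j=\delta^{3j+10}\beta$. By (1),
$$n_j\le\delta^{-3}\beta^{2^j-1}\qquad(j\le r).\tag{6}$$
Applying this with $\beta+1$ in place of $\beta$ shows that $\beta+1>\delta^3n^{1/(2^r-1)}$. Since $1/\delta=q^{O(r)}$, a large enough $\kappa_0$ ensures $b_r\ge7rt$. In particular $\beta\ge\delta^{-3r-10}\ge2^r$, and so $n\le(1+1/\beta)^{2^r}n_r\le3n_r$.

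We prove by induction on $j\le r$ that
$$\mu_j\text{ is }(j,\ b_j,\ j/q,\ \delta^2h_j/2)\text{-hard}.$$
Put $b=3qb_j$, so that $qb_j+2\le b\le\delta^{12}\beta$. Note that $\log q\le\delta^2h_j/2$. By Claim 3.2, it suffices to show that $\nu_j$ is $(j,b,j/q,\delta^2h_j)$-hard. For $j=1$ this follows from Lemma 3.3.

For $j\ge2$, we check the conditions of Lemma 3.4.

- By (6), $N\le\delta^{-3}h_j/\beta$. Thus $\lambda\le2\delta^8h_j$, and $h_j\ge\max\{100\lambda,\delta^{-2}\}$.
- We have $Cb/\delta^2\le b_j/\delta^3=b_{j-1}$.
- We have $C(c+j)\delta\le3Cq^r\delta=1/q$.
- Since $\sqrt{h_j}=h_{j-1}$, the required $\theta'$ is at most $\delta^{-2}(2\delta^8h_{j-1}+1)\le\delta^2h_{j-1}/2$.

This completes the induction.

Everyone can simulate the padding vertices. If the communication is at most $tn$, the messages of the other vertices have weight at most $2tn+rn_r\le7rt\,n_r\le b_rn_r$. Finally, (6) gives $h_r^2\ge\beta\delta^3n/3$, so $\delta^2h_r/2\ge2\sqrt n$. ∎

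*Proof of Theorem 1.* Take $q=16\alpha r\le(\alpha r)^5$ and $\kappa=5\kappa_0$, and use the distribution of Lemma 3.8. By Claim 3.1, $|\Gamma|\ge n_r/4\ge n/12$, and $\mu_r$ has at most $|\Gamma|/(4\alpha)$ auxiliary vertices.

Let $f$ be the fraction of core pairs that are edges. By Hoeffding's inequality and $n\ge q^6$,
$$\Pr\big[f>\tfrac12+\tfrac1{8\alpha}\big]\le e^{-n/(384\alpha^2)}\le2^{-2\sqrt n}.$$

Suppose that $f\le\frac12+\frac1{8\alpha}$ and that the output $F$ is an $\alpha$-approximate matching. The core edges form a matching, so $|F|\ge f|\Gamma|/\alpha$. At most $|\Gamma|/(4\alpha)$ edges of $F$ are not core pairs, and $F$ contains no non-edge. Its score is therefore at least
$$(1-f)+\frac f\alpha-\frac1{4\alpha}\ge\frac12+\frac1{8\alpha}\ge\frac12+\frac rq.$$
By Lemma 3.8, the protocol succeeds within $tn$ bits with probability at most $2\cdot2^{-2\sqrt n}<2^{-\sqrt n}$. ∎

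**Remark 3.9.** Lemma 3.8 does not require the output to be a matching. It applies to any problem whose solutions let the referee guess most core pairs without knowing which pairs they are.

## 4 A Lower Bound for Maximal Independent Set

**Theorem 2.** *Let $\kappa$ be as in Theorem 1. Let $r\ge1$ and $n$ be integers such that*
$$t:=n^{1/(2^r-1)}/(2r)^{\kappa r^2}\ge1.$$
*There is a distribution on $n$-vertex graphs on which every $r$-round public-coin protocol has probability less than $2^{-\sqrt n}$ of both communicating at most $tn$ bits and outputting a maximal independent set.*

We reduce from the guessing game, using the edges between kernels. Given an independent set $S$, call a core pair *disturbed* if one of its vertices is adjacent to an auxiliary vertex in $S$.

**Lemma 4.1.** *For every instance in the support of $\mu_j$ and every independent set $S$, at most a $j/q$ fraction of the core pairs are disturbed.*

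*Proof.* For $j=0$ there are no auxiliary vertices. For $j\ge1$, the kernels of the $q$ copies of $\nu_j$ are completely joined to one another, so $S$ meets at most one of them. That copy contains a $1/q$ fraction of the core pairs.

In every other copy, a core pair can be disturbed only from inside its own petal. Apply the induction hypothesis to the restriction of $S$ to each such petal. These petals contribute a further fraction of at most $(j-1)/q$. ∎

*Proof of Theorem 2.* Use the distribution of Lemma 3.8 with $q=4r\le(2r)^2$. Given the protocol's output $S$, let $F$ consist of all vertex pairs that are not contained in $S$.

Suppose $S$ is an MIS, and let $e$ be an undisturbed core pair. If $e$ is an edge, then $e\not\subseteq S$ by independence. If $e$ is not an edge, then by Claim 3.1 neither of its vertices has a neighbor in $S$, so $e\subseteq S$ by maximality. Thus $F$ is correct on every undisturbed pair.

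By Lemma 4.1, the score is at least $1-r/q=1/2+r/q$. By Lemma 3.8, this happens within $tn$ bits with probability at most $2^{-2\sqrt n}$. ∎

Finally, consider a protocol for either problem with constant success probability, $n\cdot\mathrm{polylog}(n)$ total communication, and $r\le\log\log n$ rounds. Theorems 1 and 2 force $2^{-r}\log n\le(\log\log n)^{O(1)}$. Hence $r\ge\log\log n-O(\log\log\log n)$, as stated in Section 1.1.
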